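# A Sharp Comparison of the Halving Times of Aggregate and Decomposed Dual Consensus ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual consensus ADMM for decentralized resource allocation has an aggregate and a decomposed variant, and the decomposed one has been expected to converge more slowly. We compare their halving times $\tau_1$ and $\tau_2$, the numbers of iterations needed to halve the distance to the solution set from every initial state. For every convex problem with a primal-dual solution, every connected network and all parameter values, we prove $\tau_1\le6\tau_2^2$.

The exponent is sharp. If the aggregate iteration satisfies an error bound with constant $\kappa$, then adding a vacuous constraint and a penalty of weight $1/\kappa$ leaves its iterates unchanged and makes $\tau_2$ of order $\kappa$, the least possible. The constant here depends on the network and the parameters. In an example on a path of $N$ agents, the aggregate variant needs at least order $N^2$ iterations for every penalty parameter, while the decomposed variant needs order $N$.

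For individual trajectories there is no such bound. We construct a problem on which the decomposed variant always converges linearly, while from an open set of states the aggregate variant is arbitrarily slow and its primal iterates have no limit point.

## 1 Introduction

A splitting method can treat two functions in one proximal step or in two separate steps. Separate steps are cheaper, and one usually expects to pay for them with more iterations.

Banjac, Rey, Goulart and Lygeros [1] face this choice in decentralized resource allocation. Their aggregate variant of the alternating direction method of multipliers (ADMM) handles an agent's objective and the coupling cone together, and their decomposed variant separates them. They prove dual convergence of both variants and optimality of primal limit points, without rates. They also expect the decomposed variant to be slower. We determine how far this expectation can fail.

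### Problem description

The agents $i=1,\dots,N$, with $N\ge2$, are the nodes of a graph $\mathcal G$. They solve

$$
\text{minimize }\sum_i f_i(x_i)\quad\text{subject to }\sum_i(A_ix_i-b_i)\in\mathcal K\subseteq\mathbf R^m. \tag{$\mathcal P$}
$$

We work under the hypotheses of [1].

**Assumption 1.**

1. Each $f_i$ is closed, proper and convex.
2. $\mathcal K$ is a nonempty closed convex cone.
3. There is a primal-dual solution with zero duality gap.
4. $\mathcal G$ is undirected and connected.

### Related work

The two consensus schemes behind [1] come from [2], and the aggregate variant for $\mathcal K=\{0\}$ is due to [3]. We know of no earlier bound relating the speeds of the two variants.

An error bound with constant $\kappa$ gives proximal point methods, including ADMM, a halving time $O(\kappa^2)$; see [4], and [5] for conic programs. Pairs of subspaces show that this order is attained [6, 7]. Applegate et al. [8] obtain order $\kappa$ for sharp problems by restarting, and prove this optimal for a class of primal-dual methods. Restarted Halpern iterations are studied in [9]. These accelerations change the algorithm. Here the algorithm is the constant-parameter method of [1], and only the formulation of the problem changes.

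Our reformulation ties a variable to an auxiliary copy by a quadratic penalty. You and Mallada [10] use this idea, on both primal and dual variables, to prove asymptotic convergence of saddle flows. It also appears in the smoothed method of Zhang and Luo [11]. Our proofs borrow the comparison of a last iterate with its predecessors from [12], and the multiplier method for boundary damping from [13].

We prove a lower bound on the halving time of the decomposed variant (Proposition 1). We then show that every problem has a reformulation that attains it up to a constant (Proposition 2). The resulting gap between the variants is quadratic locally for every linear program (Proposition 3) and globally in an example on a path (Proposition 4). Proposition 5 shows that individual trajectories obey no such bound.

### Notation

We write $|\cdot|$ for the Euclidean norm and $|y|_B^2=\langle y,By\rangle$. The indicator of a set $C$ is $\mathcal I_C$, the projection onto it is $\Pi_C$, and $\mathcal K^\circ$ is the polar cone.

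The degree matrix $D$, the Laplacian $L$ and the signless Laplacian $Q=2D-L$ act blockwise on $\mathbf R^{Nm}$. Projections onto cones also act blockwise. Let $\mathcal Z=\operatorname{range}L=\{p:\sum_ip_i=0\}$. Given $\rho>0$, put $[p,p']=\rho^{-1}\langle p,L^\dagger p'\rangle$, so that

$$\langle p,y\rangle=[p,\rho Ly]\qquad(p\in\mathcal Z).$$

For a sequence, $\Delta y^k=y^k-y^{k-1}$.

## 2 Dual consensus ADMM

The local dual functions are

$$\varphi_i(y)=f_i^*(-A_i^*y)+\langle y,b_i\rangle,\qquad\psi_i=\varphi_i+\mathcal I_{\mathcal K^\circ}.$$

Put $\Phi(y)=\sum_i\varphi_i(y_i)$ and $\Psi(y)=\sum_i\psi_i(y_i)$. We write the algorithms of [1] with the multiplier updates at the end of the loop.

**Algorithm 1 (aggregate variant).** The state is $\xi=(y,p)$ with $p\in\mathcal Z$. Its update $T_1\xi=(y^+,p^+)$ is defined by

$$0\in\partial\Psi(y^+)+p^++\rho Q(y^+-y),\qquad p^+=p+\rho Ly^+. \tag{1}$$

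**Algorithm 2 (decomposed variant).** The state is $\omega=(y,p,w)$. The variables $z,s$ of [1] are $z=\Pi_{\mathcal K^\circ}w$ and $s=\sigma\Pi_{\mathcal K}w$, where $\sigma>0$. The update $T_2\omega$ is defined by

$$
\begin{gathered}
0\in\partial\Phi(y^+)+p^++\rho Q(y^+-y)+s+\sigma(y^+-z),\\
p^+=p+\rho Ly^+,\qquad w^+=w+y^+-z.
\end{gathered}\tag{2}
$$

Both maps are proximal steps and are always defined. We do not assume that the corresponding primal subproblems have solutions, which can fail for ADMM [14]. We allow any initial $p\in\mathcal Z$. This amounts to redistributing $\sum_ib_i$ among the agents.

Distances are measured in the usual ADMM seminorms,

$$\|\xi\|^2=\rho|y|_Q^2+[p,p],\qquad\|\omega\|^2=\|\xi\|^2+\sigma|w|^2.$$

Let $S_j$ be the fixed-point set of $T_j$ and $\operatorname{dist}_j$ the distance to it. The *halving time* $\tau_j$ is the least integer $n\ge1$ such that $T_j^n$ reduces $\operatorname{dist}_j$ by at least half at every state. The *condition number* $\kappa$ is the least constant $\kappa\ge1$ such that

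$$\operatorname{dist}_1(\xi)\le\kappa\|T_1\xi-\xi\|\quad\text{for all }\xi. \tag{3}$$

These quantities may be infinite. Restricting the states to a ball about a fixed point gives their local versions.

### 2.1 Lower bound

The following proposition is proved in Appendix B.

**Proposition 1.** For every problem and all $\rho,\sigma>0$,

$$\tau_2\ge\kappa/2\qquad\text{and}\qquad\tau_1\le6\tau_2^2.$$

Moreover, for every $\xi$ and $\eta>0$ there is a state $\omega=(\xi,w)$ with

$$\|T_2^k\omega-\omega\|\le k\big(\|T_1\xi-\xi\|+\eta\big)\qquad(k\ge0).$$

Algorithm 1 depends on the problem only through the functions $\psi_i$. The bound $\kappa/2$ therefore holds for every $\sigma$ and every formulation with the same $\psi_i$.

### 2.2 Lifted problem

For $\gamma>0$, give agent $i$ the variables $(x_i,t_i,a_i)$. Write $u_i=A_ix_i-b_i-t_i$ and consider

$$
\begin{array}{ll}
\text{minimize}&\sum_i\big(f_i(x_i)+\mathcal I_{\mathcal K}(t_i)+\tfrac\gamma2|u_i-a_i|^2\big)\\
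\text{subject to}&\sum_i(u_i,a_i)\in\{0\}\times\mathbf R^m.
\end{array}\tag{$\mathcal P_\gamma$}
$$

The constraint on $\sum_ia_i$ is vacuous. Thus $\mathcal P_\gamma$ has the same optimal $x$ as $\mathcal P$ and satisfies Assumption 1.

Denote the dual variables of the two constraint blocks by $(y,v)$. Substituting $a_i=u_i+e_i$ in the conjugate gives the local dual function

$$\tilde\varphi_i(y,v)=\psi_i(y+v)+\tfrac1{2\gamma}|v|^2. \tag{4}$$

Algorithm 1 sets $v=0$ and never sees the penalty. Algorithm 2 enforces $v=0$ only in the limit, and the penalty damps its oscillations. Appendix C proves the following.

**Proposition 2.** There is $C\ge1$, depending only on $\mathcal G,\rho,\sigma$, such that the following hold for every problem $\mathcal P$ and every $\gamma>0$.

(i) Algorithm 1 has the same $(y,p)$-iterates, the same $\kappa$ and the same $\tau_1$ on $\mathcal P$ and $\mathcal P_\gamma$.

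(ii) On $\mathcal P_\gamma$,

$$\max\Big\{\frac\kappa2,\frac1{2\sigma\gamma}\Big\}\le\tau_2\le C\Big(\gamma\kappa^2+\frac1\gamma\Big).$$

(iii) Let $\omega^\star$ be a fixed point of Algorithm 2 on $\mathcal P_\gamma$, with $(y,p)$-part $\xi^\star$. Let $0<R\le\infty$, $\varepsilon\ge0$ and $1\le\kappa'<\infty$. Suppose that Algorithm 1 on $\mathcal P$ satisfies

$$\operatorname{dist}_1(\xi)\le\kappa'\|T_1\xi-\xi\|+\varepsilon\quad\text{whenever }\|\xi-\xi^\star\|\le CR. \tag{5}$$

Then, on $\mathcal P_\gamma$,

$$\operatorname{dist}_2(T_2^k\omega)\le\max\{\tfrac12\operatorname{dist}_2(\omega),\,C\varepsilon\}$$

whenever $\|\omega-\omega^\star\|\le R$ and $k\ge C(\gamma\kappa'^2+1/\gamma)$.

For finite $\kappa$ and $\gamma\le1/\kappa$, part (ii) shows that $\tau_2$ has order $1/\gamma$. So, with the aggregate iterates held fixed, $\tau_2$ can have any order from $\kappa$ upwards, and no smaller order.

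Part (iii) also covers problems without an error bound. For $R<\infty$ and $\varepsilon>0$, compactness provides a finite $\kappa'$ satisfying (5). Conversely, if the inequality in (5) fails at $\xi$, Proposition 1 gives a state from which Algorithm 2 stays farther than $\varepsilon$ from $S_2$ for $\lfloor\kappa'\rfloor$ iterations.

**Remark 1.** The lift doubles the message length and moves $\mathcal K$ into the local subproblems. The best $\gamma$ requires an estimate of $\kappa$, although the method converges for every $\gamma>0$.

### 2.3 Linear programs

For linear programs, the aggregate variant is locally as slow as its condition number allows. The proof is in Appendix D.

**Proposition 3.** Let $\mathcal K$ and all $f_i$ be polyhedral, and let $\xi^\star$ lie in the relative interior of $S_1$. On all sufficiently small balls about $\xi^\star$, the condition number has the same finite value $\kappa_\star$, and the halving time of Algorithm 1 is at least $\frac34\kappa_\star^2$.

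On $\mathcal P_{1/\kappa_\star}$, Algorithm 2 has halving time at most $3C\kappa_\star$ on sufficiently small balls about any fixed point with $(y,p)$-part $\xi^\star$.

## 3 Examples

### 3.1 A quadratic gap on every network

On any graph, take $f_i=0$, $b_i=0$, $\mathcal K=\{0\}\subset\mathbf R^2$, and

$$A_1=(\sin\alpha,\cos\alpha)^T,\qquad A_i=(0,1)^T\quad(i\ge2),$$

where $0<\alpha\le\pi/2$. Apply Lemma A.3 with $y_1=(\cos\alpha,-\sin\alpha)$ and $y_i=(1,0)$ for $i\ge2$. It shows that $\kappa$ is finite, independent of $\rho$, and at least $\cot(\alpha/2)$.

On $\mathcal P_{1/\kappa}$ we therefore have $\tau_1\ge\frac34\kappa^2$ for every $\rho$, while $\tau_2\le2C\kappa$ for $\rho=\sigma=1$. Letting $\alpha\to0$ shows that the exponent in Proposition 1 is sharp on every network, even if Algorithm 1 is optimally tuned.

### 3.2 A quadratic gap in the network size

The constant $C$ depends on the graph, so growing networks need a separate argument. Take the path $1,\dots,N$ with $N\ge3$, and let $\mathcal K=\{0\}\times\mathbf R$.

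Agent 1 is a generator. It contributes $(x,a)$ to the coupling constraint at cost

$$x+\tfrac12\big(x-a/\sqrt N\big)^2.$$

Each agent $i\ge2$ has a fixed demand $\delta_i$ and contributes $(-\delta_i,a_i)$, where $a_i$ is free and costs nothing.

**Proposition 4.** For this problem, $\tau_1\ge\frac34(N-1)^2$ and $\tau_2\ge\frac12(N-1)$ for all $\rho,\sigma>0$. For $\rho=\sigma=1$, we have $\tau_2\le C_0N$ with an absolute constant $C_0$.

The decomposed variant thus halves the error in a time proportional to the diameter. The proof is in Appendix E.

### 3.3 An unbounded gap between trajectories

Proposition 1 concerns rates that are uniform in the initial state. The next result, proved in Appendix F, shows that uniformity is essential.

**Proposition 5.** For every positive sequence $\varepsilon_k\to0$ there is a problem with $N=m=2$, $A_i=I$ and finite-valued objectives for which the following hold.

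(i) For all $\rho,\sigma>0$ and every initial state, the states and primal iterates of Algorithm 2 converge R-linearly.

(ii) For every $\rho>0$ there is a nonempty open set of initial states from which Algorithm 1 satisfies $\operatorname{dist}_1(\xi^k)\ge\varepsilon_k/\sqrt\rho$ for all large $k$. Its primal subproblems have solutions, but every choice of primal iterates tends to infinity in norm.

In particular, the statement of [1, Prop. 1] about primal limit points cannot be strengthened to assert that one exists.

## 4 Conclusion

In worst-case halving time, the decomposed variant can be quadratically faster than the aggregate variant, and no more. Every problem with finite condition number $\kappa$ has a lift on which $\tau_2$ attains its least possible order $\kappa$, up to a constant depending on the network and the parameters. Along individual trajectories, the advantage of the decomposed variant can be arbitrarily large.

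## Appendix A. Supporting results

The sets $S_j$ are nonempty. Given a primal-dual solution $(x^\star,y^\star)$, a point of $S_2$ is obtained from

$$y_i=y^\star,\qquad s_i=\tfrac1N\sum_l(A_lx_l^\star-b_l),\qquad p_i=A_ix_i^\star-b_i-s_i,\qquad w=y+s/\sigma.$$

We have $S_1=\{(y,p):Ly=0,\ -p\in\partial\Psi(y)\}$. The $(y,p)$-part of any point of $S_2$ lies in $S_1$, so

$$\operatorname{dist}_2(\xi,w)\ge\operatorname{dist}_1(\xi).$$

The seminorms are norms on $\{Ly=0\}$, so nearest fixed points exist. Each $T_j$ depends on $y$ only through $Qy$. For topological arguments we may therefore pass to the quotient by the null space of the seminorm.

The first lemma is the standard energy identity for ADMM.

**Lemma A.1.** Let $\delta$ denote the difference between two runs of (2), and let $g\in\partial\Phi(y^+)$ be the subgradient appearing there. Then

$$\|\delta\omega\|^2-\|\delta\omega^+\|^2=\|\delta\omega^+-\delta\omega\|^2+2\langle\delta g,\delta y^+\rangle+2\langle\delta z,\delta s\rangle. \tag{6}$$

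Both inner products are nonnegative. The same identity holds for (1), with $g\in\partial\Psi(y^+)$ and without the last term.

*Proof.* Put $e=\delta w^+-\delta w=\delta y^+-\delta z$. Then

$$\langle\delta p^+,\delta y^+\rangle=[\delta p^+,\delta p^+-\delta p],\qquad\langle\delta s+\sigma e,\delta y^+\rangle=\langle\delta s,\delta z\rangle+\sigma\langle e,\delta w^+\rangle.$$

Pair the difference of the two inclusions with $\delta y^+$ and expand the squares. The signs follow from monotonicity and the Moreau decomposition. ∎

Consequently $T_j$ is firmly nonexpansive. Step lengths do not increase, balls about fixed points are invariant, and

$$\operatorname{dist}_j(T_j\zeta)^2\le\operatorname{dist}_j(\zeta)^2-\|T_j\zeta-\zeta\|^2. \tag{7}$$

If (7) is an equality along the orbit of $\zeta$, then $\operatorname{dist}_j(T_j^n\zeta)^2\ge\operatorname{dist}_j(\zeta)^2-n\|T_j\zeta-\zeta\|^2$. Halving the distance then requires

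$$n\ge\tfrac34\operatorname{dist}_j(\zeta)^2/\|T_j\zeta-\zeta\|^2. \tag{8}$$

Below, $\lesssim$ hides constants depending only on $\mathcal G,\rho,\sigma$.

**Lemma A.2.** Let $\xi=(y,p)$ and $g\in\partial\Psi(y)$. Then

$$\|T_1\xi-\xi\|\lesssim|g+p|+|\Pi_{\mathcal Z}y|,\qquad\min_{\zeta\in S_1}|\xi-\zeta|\lesssim\operatorname{dist}_1(\xi)+|\Pi_{\mathcal Z}y|.$$

*Proof.* The subgradient in (1) equals $-p-\rho Ly-2\rho D(y^+-y)$. Monotonicity gives

$$2\rho|y^+-y|_D^2\le-\langle g+p+\rho Ly,\,y^+-y\rangle.$$

Together with $p^+-p=\rho Ly^+$, this proves the first bound. The second follows from $2|y-y^\star|_D^2=|y-y^\star|_Q^2+|y|_L^2$, which holds when $Ly^\star=0$. ∎

**Lemma A.3.** Suppose that $\psi_i=\mathcal I_{U_i}$ for subspaces $U_i$ with $\bigcap_iU_i=\{0\}$. Then $\kappa$ is finite and independent of $\rho$, and $\tau_1\ge\frac34\kappa^2$. Moreover, $\kappa\ge|y|_Q/|y|_L$ for every nonzero $y\in\prod_iU_i$.

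*Proof.* The map $T_1$ is linear, so $\kappa$ is finite. The substitution $p\mapsto p/\rho$ removes $\rho$ from (1) and only rescales the seminorm.

Since $g_i\in U_i^\perp$, the inner product in (6) vanishes. Hence (7) is an equality and (8) applies.

Finally, $T_1(y,-\rho Ly)=(y,0)$ is a step of length $\sqrt\rho\,|y|_L$. Every fixed point has first component zero, so the initial distance is at least $\sqrt\rho\,|y|_Q$. ∎

We also use Robinson's theorem [15] in the following form. If $F$ is piecewise affine on a finite-dimensional space and has a zero, then there are $c,r>0$ such that $\operatorname{dist}(\zeta,F^{-1}(0))\le c|F(\zeta)|$ whenever $|F(\zeta)|\le r$. For polyhedral data, $T_1$ and $T_2$ are piecewise affine.

## Appendix B. Proof of Proposition 1

Fix $\xi=(y,p)$ and put

$$F(u)=\Phi(u)+\langle p-\rho Qy,u\rangle+\rho|u|_D^2.$$

This function is closed and strongly convex. The vector $y^+$ in (1) minimizes it over $(\mathcal K^\circ)^N$.

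For $\mu>0$, let $y_\mu$ minimize $F(u)+\frac1{2\mu}|u-\Pi_{\mathcal K^\circ}u|^2$. Put

$$z_\mu=\Pi_{\mathcal K^\circ}y_\mu,\qquad s_\mu=(y_\mu-z_\mu)/\mu.$$

The penalized minimum is at most $F(y^+)$. As $\mu\to0$, the points $y_\mu$ therefore stay bounded and $y_\mu-z_\mu\to0$. Lower semicontinuity gives $y_\mu\to y^+$. Also $-s_\mu\in\partial F(y_\mu)$.

Start Algorithm 2 at $\omega_\mu=(\xi,\,z_\mu+s_\mu/\sigma)$. By the Moreau decomposition, its variables $z,s$ are $z_\mu,s_\mu$. Its next dual iterate $y'$ satisfies

$$-s_\mu-\sigma(y'-z_\mu)\in\partial F(y').$$

Monotonicity gives $\langle y'-z_\mu,y'-y_\mu\rangle\le0$, so $|y'-z_\mu|\le|y_\mu-z_\mu|\to0$. Hence $y'\to y^+$ and the change in $w$ tends to zero. It follows that

$$\|T_2\omega_\mu-\omega_\mu\|\to\|T_1\xi-\xi\|.$$

Step lengths do not increase, which proves the last assertion.

Suppose now that $\tau_2$ is finite. For the state $\omega$ just constructed,

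$$\tfrac12\operatorname{dist}_1(\xi)\le\tfrac12\operatorname{dist}_2(\omega)\le\|T_2^{\tau_2}\omega-\omega\|\le\tau_2\big(\|T_1\xi-\xi\|+\eta\big).$$

Letting $\eta\to0$ gives $\kappa\le2\tau_2$. By (3) and (7), each application of $T_1$ multiplies the squared distance by at most $1-\kappa^{-2}$. Since $6\tau_2^2\ge\kappa^2\ln4$, we obtain $\tau_1\le6\tau_2^2$. ∎

## Appendix C. Proof of Proposition 2

Write the state of Algorithm 2 on $\mathcal P_\gamma$ as $((y,v),(p,p'),(w,w'))$.

### Part (i)

By (4), the aggregate dual function is $\psi_i(y)+\mathcal I_{\{0\}}(v)$. Algorithm 1 therefore updates $(y,p)$ as before, sets $v=0$ and keeps $p'$ fixed. Both the squared distance and the squared step gain the term $\rho|v|_Q^2$. This changes neither $\kappa\ge1$ nor $\tau_1$.

### Part (iii)

After one iteration $w=y$, so assume this initially. Put $M=\rho Q+\sigma I$ and $q=p'+\sigma w'$. By (2) and (4), there are $g^k\in\partial\Psi(y^k+v^k)$ with

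$$
\begin{aligned}
g^k+p^k+M\Delta y^k&=0,&\Delta p^k&=\rho Ly^k,\\
g^k+v^k/\gamma+q^k+\rho Q\Delta v^k&=0,&\Delta q^k&=(\rho L+\sigma I)v^k.
\end{aligned}\tag{9}
$$

The fixed points are the states with $(y,p)\in S_1$, $w=y$, $v=0$ and $q=p$. Given a state with $w=y$, we can form a fixed point by keeping $p'$ and adjusting $w'$. This shows that

$$\operatorname{dist}_2(\omega)\lesssim\min_{\zeta\in S_1}|(y,p)-\zeta|+|v|+|q-p|. \tag{10}$$

Let $\hat\omega$ be a fixed point nearest to $\omega^0$, with $(y,p)$-part $(\hat y,\hat p)$. Put $\hat g=-\hat p$ and $E=\|\omega^0-\hat\omega\|\le R$. Nonexpansiveness and (9) give

$$|y^k-\hat y|+|p^k-\hat p|+|g^k-\hat g|\lesssim E.$$

Fix a multiple $n$ of 3 with $n\ge\max\{\kappa',1/\gamma\}$. Define

$$\delta^2=E^2-\|\omega^n-\hat\omega\|^2,\qquad\beta=\sqrt{n\gamma}\,\delta,\qquad\theta_k=\langle g^k-\hat g,\,y^k+v^k-\hat y\rangle\ge0.$$

Then $0\le\delta\le\min\{E,\beta\}$. Summing (6) gives

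$$\sum_{k=1}^n\Big(\|\Delta\omega^k\|^2+2\theta_k+\tfrac2\gamma|v^k|^2\Big)\le\delta^2. \tag{11}$$

We will show that

$$\operatorname{dist}_2(\omega^n)^2\le C_1\big(\beta^2+E\beta+\kappa'E^2/n+\varepsilon^2\big), \tag{12}$$

where $C_1\ge1$ depends only on $\mathcal G,\rho,\sigma$.

**Step 1: $p$ is nearly constant.** Cauchy–Schwarz and (11) give $\sum_{k\le n}|v^k|\le\beta$. Hence $|q^k-q^0|\lesssim\beta$ for $k\le n$. By (9),

$$p^k-q^k=v^k/\gamma+\rho Q\Delta v^k-M\Delta y^k,$$

so

$$\sum_{k=1}^n|p^k-q^k|^2\lesssim\delta^2/\gamma+\delta^2\lesssim n\beta^2.$$

It follows that $\sum_{k=1}^n|p^k-q^0|\lesssim n\beta$.

Choose $k_0\in[1,n/3]$ and $k_1\in(2n/3,n]$ at which $|p^k-q^0|\lesssim\beta$. Let $\bar y,\bar p$ be the averages over $J=\{k_0+1,\dots,k_1\}$, a set of at least $n/3$ indices. Then

$$\sum_{k=k_0}^{k_1}\big(|p^k-p^{k_0}|+|p^k-p^{k_1}|\big)\lesssim n\beta, \tag{13}$$

$$|p^{k_1}-\bar p|+|p^{k_1}-q^{k_1}|+|v^{k_1}|\lesssim\beta. \tag{14}$$

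**Step 2: $y^{k_1}$ is close to $\bar y$.** Put $W_k=\sum_{j=k_0+1}^k|y^k-y^j|_M^2$, with $W_{k_0}=0$. Expanding the squares and using (9) gives

$$W_k-W_{k-1}\le2\sum_{j=k_0+1}^k\big\langle(g^k-\hat g)+(p^k-\hat p),\,y^j-y^k\big\rangle. \tag{15}$$

For the subgradient term, use the nonnegative convex function

$$B(u)=\Psi(u)-\Psi(\hat y)-\langle\hat g,u-\hat y\rangle.$$

With $u^k=y^k+v^k$, two subgradient inequalities give

$$\langle g^k-\hat g,u^j-u^k\rangle\le B(u^j)-B(u^k)\le B(u^j)\le\theta_j.$$

Replacing $u^j-u^k$ by $y^j-y^k$ costs $O(E(|v^j|+|v^k|))$. The sum of these terms over $j$ and $k\in J$ is therefore at most $O(n\delta^2+nE\beta)=O(nE\beta)$.

For the multiplier term, $\Delta p^j=\rho Ly^j$ gives

$$\sum_{j=k_0+1}^k\langle p^k-\hat p,y^j-y^k\rangle=[p^k-\hat p,\,p^k-p^{k_0}]-(k-k_0)[p^k-\hat p,\Delta p^k].$$

By (13), the first term on the right sums to $O(nE\beta)$.

Put $\pi_k=[p^k-\hat p,p^k-\hat p]$, so that $2[p^k-\hat p,\Delta p^k]\ge\pi_k-\pi_{k-1}$. Summation by parts bounds the sum of the second term, including its sign, by

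$$\tfrac12\sum_{k=k_0}^{k_1-1}(\pi_k-\pi_{k_1})\lesssim E\sum_{k=k_0}^{k_1-1}|p^k-p^{k_1}|\lesssim nE\beta.$$

Summing (15) now gives $W_{k_1}\lesssim nE\beta$. By Jensen's inequality,

$$|y^{k_1}-\bar y|^2\lesssim E\beta. \tag{16}$$

**Step 3: the average is close to $S_1$.** The operator

$$\mathcal A(y,p)=(\partial\Psi(y)+p,\,-\Pi_{\mathcal Z}y)$$

on $\mathbf R^{Nm}\times\mathcal Z$ is a subdifferential plus a skew linear map. It is thus maximally monotone, and its zero set is $S_1$. Let

$$\tilde\xi=(\tilde y,\tilde p)=(I+\kappa'\mathcal A)^{-1}(\bar y,\bar p),\qquad e=(e_y,e_p)=(\bar y,\bar p)-\tilde\xi.$$

Then

$$\tilde g:=e_y/\kappa'-\tilde p\in\partial\Psi(\tilde y),\qquad\Pi_{\mathcal Z}\tilde y=-e_p/\kappa'.$$

Firm nonexpansiveness of the resolvent gives $|e|+|\tilde\xi-(\hat y,\hat p)|\lesssim E$. In particular, $|\tilde g-\hat g|\lesssim E$. Since $\|\hat\omega-\omega^\star\|\le2R$, the point $\tilde\xi$ lies in the ball of (5) if $C$ is large enough.

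Substitute (9) into $\langle g^k-\tilde g,\,y^k+v^k-\tilde y\rangle\ge0$ to obtain

$$\frac1{\kappa'}\big\langle e,(y^k,p^k)-\tilde\xi\big\rangle\le-\langle M\Delta y^k,y^k-\tilde y\rangle-[\Delta p^k,p^k-\tilde p]+O(E|v^k|).$$

The first two terms on the right are together at most half the decrease of $|y^k-\tilde y|_M^2+[p^k-\tilde p,p^k-\tilde p]$. Summing over $J$ gives $|J|\,|e|^2/\kappa'\lesssim E^2+E\beta$. Since $n\ge\kappa'$,

$$|e|^2\lesssim\kappa'E^2/n+E\beta.$$

Lemma A.2 and (5), applied at $\tilde\xi$, show that $(\bar y,\bar p)$ lies within $O(|e|+\varepsilon)$ of $S_1$. Combine this with (10), (14) and (16) at the index $k_1$. Since $\operatorname{dist}_2$ does not increase, (12) follows.

**Step 4: contraction.** Take $n$ to be the least multiple of 3 with $n\ge\max\{8C_1\kappa',1/\gamma\}$. Suppose that $E^2\ge8C_1\varepsilon^2$.

If $\beta\le E/(8C_1)$, then (12) gives $\operatorname{dist}_2(\omega^n)^2\le E^2/2$. Otherwise $\delta^2\ge E^2/(64C_1^2n\gamma)$. In both cases,

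$$\operatorname{dist}_2(\omega^n)^2\le\Big(1-\frac1{64C_1^2n\gamma}\Big)E^2.$$

The ball about $\omega^\star$ is invariant, so the argument can be repeated. After $O(n\gamma)$ blocks, the distance has halved or has fallen below $\sqrt{8C_1}\,\varepsilon$. The number of iterations is $O(n^2\gamma)=O(\gamma\kappa'^2+1/\gamma)$.

### Part (ii)

The upper bound is (iii) with $R=\infty$ and $\varepsilon=0$. The bound $\tau_2\ge\kappa/2$ follows from (i) and Proposition 1.

For the remaining bound, add a nonzero $h\in\ker L$ to the component $w'$ of a fixed point. Every fixed point has $w'\in\mathcal Z$, so the initial distance is $E=\sqrt\sigma\,|h|$. Since $\Delta w'^k=v^k$, the energy bound (11), which holds for every $n$, gives

$$|w'^n-w'^0|\le E\sqrt{n\gamma/2}.$$

Thus $\operatorname{dist}_2(\omega^n)\ge E\big(1-\sqrt{\sigma n\gamma/2}\big)$. Halving requires $n\ge1/(2\sigma\gamma)$. ∎

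## Appendix D. Proof of Proposition 3

The map $T_1$ is piecewise affine and $S_1$ is a polyhedron. Near $\xi^\star$, both $\operatorname{dist}_1(\xi)$ and $\|T_1\xi-\xi\|$ are therefore positively homogeneous in $\xi-\xi^\star$. The local condition number is the same on all small balls, and it is finite by Robinson's theorem.

Write $\xi^\star=(y^\star,p^\star)$ and $g^\star=-p^\star$. For $\xi$ near $\xi^\star$, the pair $(y^+,g)$ in (1) is near $(y^\star,g^\star)$. Since $\Psi$ and $\Psi^*$ are polyhedral,

$$\partial\Psi(y^+)\subseteq\partial\Psi(y^\star),\qquad\partial\Psi^*(g)\subseteq\partial\Psi^*(g^\star).$$

Both $g$ and $g^\star$ are thus subgradients at both $y^+$ and $y^\star$. Hence $\langle g-g^\star,y^+-y^\star\rangle=0$.

The function

$$\zeta\mapsto\|\xi-\zeta\|^2-\|T_1\xi-\zeta\|^2-\|T_1\xi-\xi\|^2$$

is affine. By (6), it is nonnegative on $S_1$ and vanishes at the relative interior point $\xi^\star$. It therefore vanishes on all of $S_1$.

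So (7) is an equality on a small invariant ball, and (8) gives the lower bound. The bound for Algorithm 2 is Proposition 2(iii). ∎

## Appendix E. Proof of Proposition 4

Both iterations are affine. After subtracting a fixed point, we may drop the linear cost and the demands. With $c=\sqrt N$, the local dual functions become

$$\varphi_1(y,v)=\mathcal I_{\{0\}}(y+cv)+\tfrac12c^2v^2,\qquad\varphi_i(y,v)=\mathcal I_{\{0\}}(v)\quad(i\ge2).$$

Lemma A.3 applies with $U_1=\{0\}$ and $U_i=\mathbf R\times\{0\}$ for $i\ge2$. The vector with components $(i-1,0)$ gives

$$\kappa^2\ge\frac1{N-1}\sum_{i=1}^{N-1}(2i-1)^2\ge(N-1)^2.$$

Lemma A.3 and Proposition 1 now give both lower bounds.

For the upper bound, take $\rho=\sigma=1$. All constants below are absolute. We use the block notation of Appendix C. After one iteration, $w=y$, $v_i=0$ for $i\ge2$, and $y_1=-cv_1$. Put

$$u=(Q+I)y,\qquad q=p_1'+w_1',\qquad j_i=\sum_{l\le i}p_l\quad(1\le i<N).$$

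We omit the superscript $k$ on current values. For a scalar subgradient $g$ and the first unit vector $e_1$, the iteration reads

$$\Delta u=-p-ge_1,\qquad\Delta j_i=y_i-y_{i+1},$$

$$cg+c^2v_1+q+\Delta v_1=0,\qquad\Delta q=2v_1.$$

The fixed points are the states with $y=w=p=v=0$ and $q=0$. Therefore

$$E_k^2:=\operatorname{dist}_2(\omega^k)^2=|y|_{Q+I}^2+|j|^2+v_1^2+\tfrac12q^2.$$

By (6),

$$\Gamma_k:=E_{k-1}^2-E_k^2\ge|\Delta y|^2+|\Delta j|^2+2y_1^2.$$

Using $j_1=-g-\Delta u_1$ and $v_1=-y_1/c$, we obtain

$$cg=-q+O(\sqrt{N\Gamma_k}),\qquad cj_1=q+O(\sqrt{N\Gamma_k}),\qquad y_2^2=O(\Gamma_k). \tag{17}$$

Define

$$X_k=\sum_{i=2}^{N-1}(N-i)u_ij_i,\qquad Y_k=-cq\sum_iu_i.$$

Both are $O(NE_k^2)$.

For $2\le i\le N-1$, we have $\Delta u_i=j_{i-1}-j_i$ and $u_i^{k-1}=5y_i-\Delta p_i-\Delta u_i$. Hence

$$\Delta(u_ij_i)\le\tfrac12(j_{i-1}^2-j_i^2)+\tfrac52(y_i^2-y_{i+1}^2)+\tfrac52(\Delta j_i)^2-(\Delta p_i+\Delta u_i)\Delta j_i.$$

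Multiply by $N-i$ and sum by parts. Using (17), we find

$$
\begin{aligned}
\Delta X_k&\le\tfrac12Nj_1^2-\tfrac12|j|^2-\tfrac52|y|^2+O(N\Gamma_k)\\
&\le q^2-\tfrac12|j|^2-\tfrac52|y|^2+O(N\Gamma_k).
\end{aligned}
$$

Next, $\sum_i\Delta u_i=-g$ and $c\,\Delta q=-2y_1$. Thus

$$\Delta Y_k=cqg+2y_1\sum_iu_i^{k-1}=-q^2+O\big(E_k\sqrt{N\Gamma_k}+N\Gamma_k\big).$$

Since $Q+I\preceq5I$ and $v_1^2=O(\Gamma_k)$, Young's inequality gives

$$\Delta(X_k+2Y_k)\le-\tfrac14E_k^2+O(N\Gamma_k).$$

Summing yields $nE_n^2\le\sum_{k=1}^nE_k^2=O(NE_0^2)$. This proves $\tau_2=O(N)$. ∎

## Appendix F. Proof of Proposition 5

### Construction

Choose increasing positive integers $\ell_n$, $n\ge0$, such that $\varepsilon_k\le2^{-n-2}$ for $k>\ell_{n-1}$ and $n\ge1$. Put $\nu_n=4^{-n}/\ell_n$.

Let $V$ be the continuous convex function that vanishes on $(-\infty,0]$, has slope $\nu_n$ on $(2^{-n},2^{-n+1})$ for $n\ge1$, and has slope $\nu_1$ on $(1,\infty)$. Then $\partial V(0)=\{0\}$ and $\partial V(x)\subset(0,x^2]$ for $x>0$.

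Define

$$H(x,a)=\sup_{n\ge1}\frac1n\max\Big\{x+\frac1n-\frac a{n^2},\,0\Big\}.$$

This function is finite and convex, nondecreasing in $x$ and nonincreasing in $a$. It is positive for $x\ge0$ and tends to zero as $a\to\infty$. It vanishes when $x<0$ and $a\ge1/(4|x|)$.

Take two adjacent agents with $A_i=I$, $b_i=0$, $\mathcal K=\{0\}\times\mathbf R$, and

$$f_1(x,a)=\max\{V(x),H(x,a)\},\qquad f_2=0.$$

The function $f_1$ attains its minimum value zero, so Assumption 1 holds with dual solution zero. Moreover, $\inf_af_1(x,a)=V(x)$, and the infimum is attained when $x\ne0$.

Near each point, $f_1$ is a maximum of finitely many affine functions. Indeed, for $x<0$ the terms of $H$ with large $n$ vanish locally. For $x\ge0$ they are locally uniformly smaller than $H>0$. The function $V$ is locally polyhedral away from zero, and near points with $x=0$ we have $V<H$.

### Part (i)

The states of Algorithm 2 converge, because $T_2$ is firmly nonexpansive and has a fixed point [16]. Since $A_i=I$ and $b_i=0$, the primal iterates are the negatives of the subgradients in (2). They are Lipschitz functions of the preceding state, so they also converge.

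Near the primal limit, $f_1$ agrees with a polyhedral function. The tail of the orbit is therefore an orbit of Algorithm 2 for a polyhedral problem, with the same limit as a fixed point. Robinson's theorem and (7) show that its distance to the fixed-point set of that problem decreases geometrically.

By nonexpansiveness, the distance to the limit is at most twice that distance. The states and primal iterates thus converge R-linearly.

### Part (ii)

Here $\psi_1(y,v)=V^*(-y)+\mathcal I_{\{0\}}(v)$ and $\psi_2=\mathcal I_{\{0\}}$. Considering only the first resource, put

$$\pi^k=p_1^k,\qquad\eta^k=-y_1^k,\qquad\pi^{-1}=\pi^0-\rho(y_1^0+y_2^0).$$

For $k\ge1$, equation (1) becomes

$$x^k+2\rho\eta^k=\pi^{k-2},\qquad\eta^k\in\partial V(x^k),\qquad\pi^k=\pi^{k-1}-\rho\eta^k.$$

Every fixed point has $\pi\le0$, so $\operatorname{dist}_1(\xi^k)\ge\pi^k/\sqrt\rho$.

Start in the open set

$$0<\pi^{-1}<2\pi^0,\qquad\max\{\pi^{-1},\pi^0\}<1/(4\rho).$$

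By induction, $0<x^k<\pi^{k-2}$ and

$$0<\rho\eta^k\le\rho(\pi^{k-2})^2\le\pi^{k-2}/4<\pi^{k-1}/2.$$

Hence $\pi^{k-1}/2<\pi^k<\pi^{k-1}$. It follows that $\eta^k\to0$. Since the slopes of $V$ are positive on $(0,\infty)$, both $x^k$ and $\pi^k$ tend to zero.

For large $n$, let $k_n$ be the first nonnegative index with $\pi^{k_n}\le2^{-n}$. Then $\pi^{k_n}>2^{-n-1}$. For $k>k_n$ we have $x^k<2^{-n+1}$, and so $\eta^k\le\nu_n$. Consequently, for large $n$ and $\ell_{n-1}<k\le\ell_n$,

$$\pi^k\ge2^{-n-1}-\rho\ell_n\nu_n=2^{-n-1}-\rho4^{-n}\ge2^{-n-2}\ge\varepsilon_k.$$

Finally, after eliminating the slack variable, the primal subproblem of agent 1 is to minimize

$$f_1(x,a)+\frac{(x-\pi^{k-2})^2}{4\rho}.$$

Its solutions are the points $(x^k,a)$ with $H(x^k,a)\le V(x^k)$. They exist because $x^k>0$. The subproblem of agent 2 is a least-squares problem and also has solutions.

If $a^k\le\bar a$ along a subsequence, then

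$$0<H(0,\bar a)\le H(x^k,a^k)\le V(x^k)\to0,$$

which is impossible. Hence $a^k\to\infty$ for every choice of primal iterates. ∎
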